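# THE ORACLE COMPLEXITY OF FACE MINIMIZATION METHODS FOR QUADRATIC PROGRAMS WITH SIMPLE BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projected descent and active set methods reduce a problem with simple bounds to unconstrained problems on faces of the feasible set. We study how many such reductions are needed for a strictly convex quadratic in $n$ variables with condition number $\kappa$. The Hessian is accessible only through an oracle that solves a reduced Newton system exactly, on any face and with any right-hand side.

For deterministic methods and $\kappa \ge Cn^4$, the answer is $\Theta(n)$. The lower bound applies even to obtaining half of the optimal decrease, on Hessians with only two distinct eigenvalues, and however many constraints change between calls. Interior point methods need only $\tilde O(\sqrt n)$ diagonally shifted Newton systems on the same problems. The linear lower bound persists for shifts with any fixed number $q$ of distinct values, provided that $\kappa \ge C_q n^{2q}$.

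We also show that determinism is essential: a randomized method that uses only unshifted face systems needs $\tilde O(n^{17/18})$ calls.

**Key words:** simple bounds, projection, active set, interior point, oracle complexity, randomization.

## 1. INTRODUCTION.

We are concerned with the quadratic program

$$\mathbf{P}\qquad \min_{x\in\mathbb R^n}\ f(x)=\tfrac12\langle x,Hx\rangle-\langle b,x\rangle\quad\text{subject to } x\ge 0 .$$

Here $H$ is symmetric, with eigenvalues in $[K^{-1},K]$, and $\kappa=K^2>1$. We write $x^*$ for the solution and $f^*$ for its value. We assume that the positive part $b_+$ is nonzero, so that $f^*<f(0)=0$. A feasible point $x$ is an *$\varepsilon$-solution* if $f(x)-f^*\le\varepsilon|f^*|$.

The projected Newton method of Bertsekas [Ber.82] guesses which bounds are binding and takes a Newton step in the other variables. Schwartz and Polak [ScP.95] showed that this step can be replaced by any direction satisfying simple descent conditions. Under second order sufficiency and strict complementarity, their algorithms identify the binding set in finitely many iterations and then inherit the rate of the unconstrained method. They attribute the efficiency of these algorithms partly to the freedom to change many constraints at once. The methods of [MoT.91] and [HIK.02] rest on the same principle.

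This theory leaves open the cost of identification. If the unconstrained method were perfect, how many times would it have to be used? The natural benchmark is path following, which solves **P** with $\tilde O(\sqrt n)$ Newton systems [MoA.89]. Throughout, $\tilde O$ hides powers of

$$\Lambda\triangleq\log\frac{2n\kappa\|b\|}{\varepsilon\|b_+\|},\qquad \varepsilon\in(0,1/2].$$

The earlier lower bounds known to us do not answer this question. Those in [Nem.92, BHS.20, DEM.26, KoS.24] concern matrix-vector products rather than solves. The exponential examples in [Fat.79] concern particular pivot rules, and the rule-independent example in [BDH.25] is a nonconvex problem. The closest result is that of Papadopoulos and Hintermüller [PaH.26]. They prove that the primal-dual active set method releases the constraints of an obstacle problem one layer at a time. This too concerns a single rule for choosing faces.

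We treat all rules at once. A *call* solves one system with matrix $H+\operatorname{diag}(d)$, where $d\in[0,\infty]^n$ and the value $\infty$ fixes a variable. The method has no other access to $H$. A call has *$q$ levels* if $d$ takes at most $q$ distinct values, so minimization on a face has two levels. In exact arithmetic, we prove the following.

**(A)** If $\kappa>1152(2n)^{2q}$, every deterministic $q$-level method needs at least $\lfloor n/(320(q+1))\rfloor$ calls to guarantee a $\frac12$-solution. Since $n$ calls reveal all of $H$, this is sharp up to a constant for fixed $q$.

**(B)** For every $\kappa$, the number $T$ of calls that the best deterministic $q$-level method needs for a $\frac12$-solution, on problems with $b>0$, satisfies

$$c_q\min\Big\{\sqrt\kappa,\ \sqrt n\,(\kappa/n)^{1/(4q-2)},\ n\Big\}-1\ \le\ T\ \le\ C\sqrt n\,\kappa^{1/(2q)}\log(2n\kappa).$$

**(C)** A randomized method with $d\in\{0,\infty\}^n$ finds an $\varepsilon$-solution in $\tilde O(n^{17/18})$ calls, with probability at least $1-1/n$.

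Thus, in the worst case, deterministic face methods are quadratically slower than interior point methods, up to logarithms, and polynomially slower than randomized face methods.

Section 2 defines the algorithm model and proves the lower bounds. Section 3 proves the upper bounds. Section 4 records what remains open. The letters $c,C$ denote positive absolute constants whose values may change, and $c_q,C_q$ may also depend on $q$.

## 2. ALGORITHM MODEL AND LOWER BOUND FOR DETERMINISTIC METHODS.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathrm{Id}$ for the identity, $e_i$ for the coordinate vectors, and $\mathbf 1$ for the vector of ones.

**Definition 2.1.** A *call* is a pair $(d,r)\in[0,\infty]^n\times\mathbb R^n$. Its *answer* is $(z,Hz)$, where $z$ is the unique solution of

$$(Hz)_i+d_iz_i=r_i\ \text{ if } d_i<\infty,\qquad z_i=r_i\ \text{ if } d_i=\infty. \tag{2.1}$$

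It is a *$q$-level call* if $d$ takes at most $q$ distinct values, and a *face call* if $d\in\{0,\infty\}^n$. □

**Algorithm Model LS($q$):**

*Data:* $n,\ \kappa,\ b,\ T$. The matrix $H$ is not given.

*Step 1:* For $t=1,\dots,T$, select a $q$-level call as a function of the data and the previous answers, and receive its answer.

*Step 2:* Return a point $\hat x\ge0$, computed from the data and the answers. □

The selection rules are unrestricted, and the levels may change from call to call. A randomized method may also use random numbers that are independent of $H$.

**Remark 2.2.** With $d\equiv\infty$, a call evaluates $f$ and $\nabla f$ at a point. One face call minimizes $f$ exactly on the affine hull of a face. Hence Algorithm Model PD of [ScP.95], with steepest descent, conjugate gradient, L-BFGS or reduced Newton directions, is an instance of LS(2). So are the primal-dual active set method and methods that add a multiple of the identity to the reduced Hessian. Each trial point of a line search, and each column of $H$ that is inspected, counts as a call. A barrier Newton step is a call with up to $n$ levels. □

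The lower bound uses a resisting oracle, in the tradition of [Nem.92]. The Hessian will be determined by a hidden subspace $N$. The answers reveal a subspace of $N$ and a subspace of $N^\perp$. We maintain two positive vectors, one of which could still lie in $N$ and the other in $N^\perp$. Perturbing a positive vector orthogonally to past queries is also a device of [KoS.24].

The first lemma shows how to answer one call.

**Lemma 2.3.** Let $M$ be a positive definite diagonal matrix, let $r\in\mathbb R^n$, and let $U\perp V$ be subspaces. Suppose that $\xi\perp U$, $\zeta\perp V$ and $\langle\xi,\zeta\rangle=\gamma>0$. Put

$$\mathcal E=M^{-1/2}\big(U+\operatorname{span}\{\zeta,r\}\big)+M^{1/2}\big(V+\operatorname{span}\{\xi\}\big).$$

Suppose that $h,k\in\mathbb R^n$ satisfy

$$\langle h,k\rangle=0,\qquad M^{1/2}h\perp\mathcal E,\qquad M^{-1/2}k\perp\mathcal E,\qquad \|M^{1/2}h\|\,\|M^{-1/2}k\|=2\gamma. \tag{2.2}$$

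Then there are $u,v$ with $u+Mv=r$ such that $U'=U+\operatorname{span}\{u\}$ and $V'=V+\operatorname{span}\{v\}$ satisfy

$$U'\perp V',\qquad \xi+h\perp U',\qquad \zeta+k\perp V',\qquad \langle\xi+h,\zeta+k\rangle=\gamma .$$

*Proof.* Multiply $V,\xi,h,v$ by $M^{1/2}$, and $U,\zeta,k,r,u$ by $M^{-1/2}$. This reduces the claim to $M=\mathrm{Id}$. Multiplying $(\xi,h)$ and $(\zeta,k)$ by reciprocal scalars, we may also assume that $\|h\|^2=\|k\|^2=2\gamma$.

Put $w=(h-k)/2$ and $z=(h+k)/2$. These vectors are orthogonal to each other and to $\mathcal E$, and $\|w\|^2=\gamma$. Let $v$ be the projection of $r$ on $V''=V+\operatorname{span}\{\xi+w\}$, and let $u=r-v$. Both $U$ and $u$ are orthogonal to $V''\supset V'$, so $U'\perp V'$.

The vector $z$ is orthogonal to $U$, $V''$ and $r$, hence also to $u$. Therefore $\xi+h=(\xi+w)+z$ is orthogonal to $U'$. Next, $\zeta-w\perp V$ and $\langle\zeta-w,\xi+w\rangle=\gamma-\|w\|^2=0$. Therefore $\zeta+k=(\zeta-w)+z$ is orthogonal to $V''$. The last identity is immediate from (2.2). □

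To preserve positivity we need perturbations with small negative parts. The next lemma follows from the coherence-reducing reweighting of [CLM.15, Lemma 1]. We give a direct proof.

**Lemma 2.4.** Let $G$ be a set of $m$ indices, and let $\mathcal E\subset\mathbb R^n$ be a subspace of dimension at most $\nu$, where $\nu\ge1$. Suppose that $\alpha\triangleq2\nu/m\le1/2$. Then there is a unit vector $p\perp\mathcal E$, supported in $G$, of the form

$$p=\sigma e_j+w,\qquad j\in G,\quad 0<\sigma\le2,\quad \|w\|_\infty\le2\alpha,\quad \|w\|^2\le4\alpha. \tag{2.3}$$

*Proof.* Let $a_i\in\mathbb R^\nu$ be the rows of a matrix whose columns span $\mathcal E$. Fix $\eta>0$ and put $X=\eta\,\mathrm{Id}+\sum_{i\in G}\lambda_ia_ia_i^T$. Minimize $\log\det X-\alpha\sum_{i\in G}\log\lambda_i$ over $\lambda\in(0,1]^G$. A minimizer exists because $\log\det X$ is bounded below.

At the minimizer, the numbers $l_i=\lambda_ia_i^TX^{-1}a_i$ satisfy $l_i\le\alpha$, with equality if $\lambda_i<1$. Since $\sum l_i\le\nu<\alpha m$, some $j$ has $\lambda_j=1$. Set $w_i=-\lambda_ia_i^TX^{-1}a_j$ on $G$, and $w_i=0$ elsewhere. Then

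$$|w_i|\le\sqrt{l_il_j}\le\alpha,\qquad \|w\|^2\le\sum_{i\in G}\lambda_i(a_i^TX^{-1}a_j)^2\le l_j\le\alpha .$$

Moreover $a_j+\sum_iw_ia_i=\eta X^{-1}a_j$, which has norm at most $\sqrt{\eta\alpha}$. Let $\eta\to0$ along a sequence on which $j$ is constant and $w$ converges. In the limit $e_j+w\perp\mathcal E$ and $\|e_j+w\|\ge1-\alpha\ge1/2$. Normalizing gives (2.3). □

We can now prove the lower bound. The variables will have $q+1$ widely separated scales. A call with $q$ levels must treat two of these scales alike, and this allows (2.2) to be met with small perturbations.

**Theorem 2.5.** Let $m=\lfloor n/(4q+4)\rfloor$, suppose that $R\triangleq T+1\le m/80$, and put

$$Y=\max\{1,\ 2n(80R/m)^2\}.$$

There is a vector $b>0$ with the following property. For every $\kappa>1$ and every deterministic instance of LS($q$) with $T$ calls, there is a matrix $H$ with eigenvalues in $\{K^{-1},K\}$ on which the output satisfies

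$$\frac{f(\hat x)}{f^*}\ \le\ \frac{256\,Y^{2q-2}(Y+2R)^2}{\kappa}. \tag{2.4}$$

*Proof.* *(i) Reformulation.* Partition the indices into groups numbered $0,\dots,q$, each of size at least $4m$. Let $\Omega$ be diagonal, with entry $Y^{j-q/2}$ on group $j$, and let $b=\frac14\Omega^{-1}\mathbf 1$. For a subspace $N$, let $H_N$ act as $K^{-1}$ on $N$ and as $K$ on $N^\perp$.

Write $z=\Omega v+\Omega^{-1}u$, with $\Omega v\in N$ and $\Omega^{-1}u\in N^\perp$. Then $H_Nz=K^{-1}\Omega v+K\Omega^{-1}u$, and (2.1) becomes

$$u+Mv=r',\qquad M=\operatorname{diag}\Big(\Omega_{ii}^2\,\frac{K^{-1}+d_i}{K+d_i}\Big). \tag{2.5}$$

The fraction is read as $1$ when $d_i=\infty$, and $r'$ does not depend on $N$.

Append to the method a final call $d\equiv\infty$, $r=\hat x$. We answer each of the $R$ calls with a solution $(u,v)$ of (2.5). Let $U$ and $V$ be the spans of the vectors $u$ and $v$ used so far. If $U\perp V$, then all the answers are correct for every $N$ such that

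$$\Omega V\subset N\subset(\Omega^{-1}U)^\perp. \tag{2.6}$$

*(ii) Invariants.* Put

$$\mu=\sqrt{2n/Y}\le \frac{m}{80R},\qquad \alpha=\frac{10R}{m}\le\frac18,\qquad \phi(\xi)=\|(\mathbf 1-\xi)_+\|^2 .$$

Note that $\alpha\mu\le1/8$. Start with $U=V=\{0\}$ and $\xi=\zeta=\mathbf 1$. We claim that after $t\le R$ calls we can have

$$U\perp V,\qquad\xi\perp U,\qquad\zeta\perp V,\qquad\langle\xi,\zeta\rangle=n, \tag{2.7a}$$

$$\xi,\zeta\ge\tfrac14\mathbf 1,\qquad \|\xi\|^2,\|\zeta\|^2\le n+t\mu^2,\qquad\phi(\xi),\phi(\zeta)\le\tfrac52t\mu. \tag{2.7b}$$

Suppose that these relations hold for some $t<R$, and consider the next call. Call an index $i$ *good* if $\xi_i,\zeta_i\ge1/2$. At most $4(\phi(\xi)+\phi(\zeta))\le20R\mu\le m$ indices are not good.

Sort the good indices by $M_{ii}$. Let $G_-$ consist of the first $m$ and $G_+$ of the last $m$. Every group contains a good index outside $G_-\cup G_+$. Choose one from each group. Two of these $q+1$ indices have the same value of $d_i$, so their values of $M_{ii}$ differ by a factor of at least $Y^2$. Consequently

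$$\min_{i\in G_+}M_{ii}\ \ge\ Y^2\max_{i\in G_-}M_{ii}. \tag{2.8}$$

Let $\mathcal E$ be the subspace of Lemma 2.3 for the system (2.5). Its dimension is at most $2t+3$, and $2t+5\le5R$. Apply Lemma 2.4 twice, with $\nu=5R$. We obtain unit vectors $p,p'$ of the form (2.3), supported in $G_+$ and $G_-$ respectively, such that

$$p\perp M^{1/2}\mathcal E+\operatorname{span}\{\xi,(\mathbf 1-\xi)_+\},\qquad p'\perp M^{-1/2}\mathcal E+\operatorname{span}\{\zeta,(\mathbf 1-\zeta)_+\}.$$

By (2.8), $\|M^{1/2}p\|\,\|M^{-1/2}p'\|\ge Y$. Hence, for some $a\in(0,\mu]$, the vectors $h=ap$ and $k=ap'$ satisfy (2.2) with $\gamma=n$. Answer the call as in Lemma 2.3, and replace $\xi,\zeta$ by $\xi+h,\zeta+k$. This preserves (2.7a).

We check (2.7b) for $\xi$; the argument for $\zeta$ is the same. Only good coordinates change, and none decreases by more than $2\alpha\mu\le1/4$. Since $p\perp\xi$, the squared norm grows by $a^2\le\mu^2$.

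Finally, write $p=\sigma e_j+w$ and $g=(\mathbf 1-\xi)_+$. Since $p\perp g$ and $j$ is good, we have $-\langle g,w\rangle=\sigma g_j\le1$. Also $\mathbf 1-\xi-h\le g-aw$. Therefore

$$\phi(\xi+h)\le\|g-aw\|^2\le\phi(\xi)+2\mu+4\alpha\mu^2\le\phi(\xi)+\tfrac52\mu .$$

This proves the claim.

*(iii) Two indistinguishable problems.* After the last call, put $x=\Omega\xi$ and $s=\Omega^{-1}\zeta$. By (2.7b),

$$x\ge0,\qquad s\ge b,\qquad\langle b,x\rangle\ge \frac n{16},\qquad\|x\|^2,\|s\|^2\le nY^{q-1}(Y+2R). \tag{2.9}$$

Let $H$ correspond to $N=(\Omega^{-1}U)^\perp$ and $H'$ to $N=\Omega V$. Both subspaces satisfy (2.6). The method therefore returns the same $\hat x$ on both problems, and the last call gives $H\hat x=H'\hat x$. By (2.7a), $Hx=K^{-1}x$ and $H's=Ks$.

Let $f$ be the objective with Hessian $H$. Minimizing along the ray through $x$ gives

$$f^*\le-\frac{K\langle b,x\rangle^2}{2\|x\|^2}.$$

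On the other hand, since $\hat x\ge0$ and $s\ge b$,

$$f(\hat x)\ \ge\ \tfrac12\langle\hat x,H'\hat x\rangle-\langle s,\hat x\rangle\ \ge\ -\frac{\|s\|^2}{2K}.$$

Hence $f(\hat x)/f^*\le\|x\|^2\|s\|^2/(\kappa\langle b,x\rangle^2)$, and (2.4) follows from (2.9). □

**Corollary 2.6.** Fix $n$ and $\kappa$. Suppose that a deterministic instance of LS($q$) with $T$ calls returns a $\frac12$-solution whenever $b>0$ and the eigenvalues of $H$ lie in $\{K^{-1},K\}$. Then

*(a)* if $\kappa>1152(2n)^{2q}$, we have $T\ge\lfloor n/(320(q+1))\rfloor$;

*(b)* for every $\kappa$, we have $T+1\ge c_q\min\{\sqrt\kappa,\ \sqrt n\,(\kappa/n)^{1/(4q-2)},\ n\}$.

If $q\ge2$, the same bounds, with $T$ replaced by $T+1$, hold for any deterministic method that names the binding set $\{i: x_i^*=0\}$ after $T$ calls.

*Proof.* A $\frac12$-solution has $f(\hat x)/f^*\ge1/2$.

*(a)* If the bound fails, then $R\le m/80$, $Y\le2n$ and $Y+2R\le3n$. The right-hand side of (2.4) is then at most $576(2n)^{2q}/\kappa<1/2$, a contradiction.

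*(b)* If $R>m/80$, then $R\ge c_qn$. Otherwise $Y\le C_q\max\{1,R^2/n\}\le C_qR$, and (2.4) gives

$$\kappa\le C_q\max\{R^2,\ R^{4q-2}/n^{2q-2}\}.$$

For the last assertion, one more face call computes $x^*$ from the binding set. □

**Remark 2.7.** Without the bounds, conjugate gradients would solve these problems in two steps, because $H$ has at most two distinct eigenvalues. It is observed in [ScP.95] that bounds cannot worsen the asymptotic rate constant, by eigenvalue interlacing. Corollary 2.6 shows that nothing similar holds before identification. With $q=2$ and $\kappa>18432\,n^4$, the bounds raise the cost to at least $\lfloor n/960\rfloor$ calls. We do not assert that the hard problems satisfy strict complementarity. □

## 3. METHODS WITH MANY LEVELS OR RANDOM FACES.

Both upper bounds simulate a path following method. We first record the standard facts about it, in the form that we need. For a positive diagonal matrix $D$, we regard $\log D$ as a vector.

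**Lemma 3.1.** An $\varepsilon$-solution can be found in $O(\sqrt n\,\Lambda)$ steps. Step $t$ uses one product with $H$, and one solution of a system with matrix $H+D_t$ to relative error $1/10$ in the norm defined by that matrix. The matrices $D_t$ are diagonal, and

$$D_1\succeq K\,\mathrm{Id},\qquad D_t\succeq e^{-C\Lambda}\,\mathrm{Id},\qquad\|\log D_{t+1}-\log D_t\|\le1/2. \tag{3.1}$$

*Proof.* Scale $b$ so that $\|b\|=1/K$. Then $\|x^*\|\le1$. Let $\Psi(x)=\frac12\|x\|^2-\sum_i\log x_i$. The function $F_\tau=\tau f+\Psi$ is standard self-concordant. Write $x_\tau$ for its minimizer, $\|\cdot\|_x$ for its Hessian norm, and $\lambda_\tau(x)=\|\nabla F_\tau(x)\|_x^*$. We use the following estimates [Nes.04, §4.1], which hold when $\lambda_\tau(x)<1$ and $\rho=\|\delta\|_x<1$:

$$\|x-x_\tau\|_x\le\frac{\lambda_\tau(x)}{1-\lambda_\tau(x)},\qquad \lambda_\tau(x+\delta)\le\frac{\|\nabla F_\tau(x)+\nabla^2F_\tau(x)\delta\|_x^*}{1-\rho}+\frac{\rho^2}{(1-\rho)^2}.$$

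Pairing $\nabla F_\tau(x_\tau)=0$ with $x_\tau-x^*$ gives

$$\tau(f(x_\tau)-f^*)+\|x_\tau\|^2-\|x_\tau\|\le n .$$

Suppose that $\lambda_\tau(x)\le1/20$. Then $\|x\|\le\sqrt n+2$, and $\|\nabla\Psi(x)\|_x^*\le(\|x\|^2+n)^{1/2}\le\sqrt{10n}$. By convexity,

$$\tau(f(x)-f^*)\le n+\tfrac14+\tfrac1{19}\big(\tfrac1{20}+\sqrt{10n}\big)\le2n.$$

Start from $x=\mathbf 1$ and $\tau=1/(100K\sqrt n)$, where $\lambda_\tau\le1/50$. At each step multiply $\tau$ by $1+\sigma$, with $\sigma=1/(100\sqrt n)$. This raises the decrement to at most $(1+\sigma)/20+\sigma\sqrt{10n}\le1/10$. A Newton step with relative error $1/10$ then has $\rho\le0.11$ and restores $\lambda_\tau\le1/20$.

The Newton matrix is $\tau(H+D)$, with $D_{ii}=(1+x_i^{-2})/\tau$. Since $\sum_i(\delta_i/x_i)^2\le\rho^2$, the vector $\log D$ moves by at most $1/2$ per step. Since $|f^*|\ge\|b_+\|^2/(2K)$, we may stop at $\tau=e^{O(\Lambda)}$. This gives the step count and the rest of (3.1). □

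**Theorem 3.2.** For every $q\ge1$, a deterministic instance of LS($q$) finds an $\varepsilon$-solution in $O(\sqrt n\,\kappa^{1/(2q)}\Lambda)$ calls.

*Proof.* Given $D$, let $D'=\min\{D,K\}$ entrywise, $E=(D/D')^{1/2}$ and $P=\{i:D_{ii}>K\}$. Let $z_P$ denote $z$ with its entries outside $P$ set to zero. Since $H\preceq K\,\mathrm{Id}$, the quadratic forms of $H+D$ and of $E(H+D')E$ are both within a factor $3$ of

$$\langle z_{P^c},Hz_{P^c}\rangle+\langle z,Dz\rangle .$$

Raising the entries of $D'$ to at least $K^{-1}$ changes the form of $H+D'$ by a factor of at most $2$. Now round the entries down to the grid $\{K^{-1}\kappa^{j/q}:0\le j<q\}$, and call the result $\hat D$.

Then $E(H+\hat D)E$ preconditions $H+D$ with condition number $O(\kappa^{1/q})$, and its inverse is applied by one $q$-level call. Preconditioned conjugate gradients therefore carries out each step of Lemma 3.1 in $O(\kappa^{1/(2q)})$ calls. □

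In particular, $\lceil\log_2\kappa\rceil$ levels suffice for $O(\sqrt n\,\Lambda)$ calls. Conversely, let $\kappa=n^2$, $T=\sqrt n\,(\log n)^{O(1)}$ and $q\le\log n$. Then $Y=(\log n)^{O(1)}$ in Theorem 2.5, so a deterministic method needs $q=\Omega(\log n/\log\log n)$ levels to guarantee a $\frac12$-solution.

**Faces as preconditioners.** We now allow only face calls. Preconditioning barrier systems by a basis is a known technique (see, e.g., [MOT.04]). The difficulty here is to find and maintain a good face in $o(n)$ calls.

Let $\Gamma=\{(x,s):s=Hx\}$. For a set $I$ of free indices with complement $A$, a face call returns the point of $\Gamma$ with prescribed $s_I$ and $x_A$.

**Definition 3.3.** Let $D$ be a positive diagonal matrix and let $Z\ge1$. A pair $(I,J)$ of index sets is *$Z$-stable for $D$* if every $(x,s)\in\Gamma$ with $x_J=s_J=0$ satisfies

$$\sum_{i=1}^n\Big(D_{ii}x_i^2+\frac{s_i^2}{D_{ii}}\Big)\le Z^2\Big(\sum_{i\in A}D_{ii}x_i^2+\sum_{i\in I}\frac{s_i^2}{D_{ii}}\Big). \qquad\square$$

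Stability is preserved when $J$ is enlarged. We also define

$$W_D=(\mathrm{Id}-\hat H)(\mathrm{Id}+\hat H)^{-1},\qquad \hat H=D^{-1/2}HD^{-1/2}.$$

This matrix is symmetric, has norm less than $1$, and satisfies

$$D^{1/2}x-D^{-1/2}s=W_D\,(D^{1/2}x+D^{-1/2}s),\qquad(x,s)\in\Gamma. \tag{3.2}$$

**Lemma 3.4.** Let $(I,J)$ be $Z$-stable for $\bar D$. After three preparatory face calls per element of $J$, the following is possible for every positive diagonal $D$ with $|\log(D_{ii}/\bar D_{ii})|\le1$ for all $i\notin J$. Given $p\in\mathbb R^n$ and $\eta\in(0,1/2]$, one can find in $O(Z\log(1/\eta))$ face calls a point $(x,s)\in\Gamma$ with

$$\|D^{1/2}x+D^{-1/2}s-p\|\le\eta\|p\|. \tag{3.3}$$

The map $p\mapsto(x,s)$ is linear, and its transpose can be applied at the same cost. The preparatory calls do not depend on $D$ and remain valid when $J$ grows.

*Proof.* Face calls are invariant under diagonal scaling of the variables, so assume that $\bar D=\mathrm{Id}$. Parametrize $\Gamma$ by $r=(s_I,x_A)$, and let $\Phi r=(x_I,s_A)$. Block elimination shows that $\Phi^T=\Sigma\Phi\Sigma$, where $\Sigma$ is diagonal with entries $1$ on $I$ and $-1$ on $A$. Thus one face call applies either $\Phi$ or $\Phi^T$. The same is true of the invertible map $Lr=D^{1/2}x+D^{-1/2}s$ and its transpose.

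Let $\mathcal W=\operatorname{span}\{e_j,\Phi^Te_j:j\in J\}$ and $\mathcal V=\mathcal W^\perp$. The preparatory calls compute these spanning vectors and their images under $\Phi$. Hence the orthogonal projection $\Pi$ on $(L\mathcal W)^\perp$ is known for every $D$.

If $r\in\mathcal V$, then $x_J=s_J=0$, and stability gives $\|Lr\|^2\le2eZ^2\|r\|^2$. For the lower bound, let also $w\in\mathcal W$. Since $\langle x,s\rangle\ge0$ on $\Gamma$, and $w_{J^c}=w-w_J\in\mathcal W$,

$$\|L(r+w)\|^2\ge e^{-1}\|r+w_{J^c}\|^2\ge e^{-1}\|r\|^2 .$$

Thus $\Pi L$ maps $\mathcal V$ bijectively onto the range of $\Pi$, with condition number $O(Z)$.

Chebyshev iteration on the normal equations finds $r\in\mathcal V$ with $\|\Pi(Lr-p)\|\le\eta\|p\|$ in $O(Z\log(1/\eta))$ steps. Adding a suitable $w\in\mathcal W$ removes the remaining component of the residual. Every operation is linear, and the transpose is obtained by transposing the operations and reversing their order. □

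The next lemma constructs a stable pair, and it is the only place where randomness is used. It repeatedly eliminates a random, nearly diagonal block, an idea used for Laplacian systems in [KLP.16].

We need two published results. Write $\ell=\log n$.

*Random submatrices* [Tro.08, Theorem 1.1]. Let $L$ be a symmetric matrix of order at most $n$ with zero diagonal. Let $Q$ contain each index independently with probability $\pi$. For $\nu\ge\max\{2,2\ell\}$,

$$\big(\mathbb E\|L_{QQ}\|^\nu\big)^{1/\nu}\le C\Big(\nu\max_{i,j}|L_{ij}|+\sqrt{\pi\nu}\,\max_i\|Le_i\|+\pi\|L\|\Big). \tag{3.4}$$

*Matrix Chernoff bound* [Tro.12, Theorem 1.1]. Let $X_i$ be independent positive semidefinite matrices of order at most $n$, each of norm at most $\rho$. With probability at least $1-n^{-10}$,

$$\Big\|\sum_i X_i\Big\|\le1.1\Big\|\sum_i\mathbb EX_i\Big\|+C\rho\ell. \tag{3.5}$$

**Lemma 3.5.** Let $n$ be sufficiently large, let $\sqrt n\le k<n$, and let $W$ be symmetric with $\|W\|<1$. Put $Z_0=C_1\ell^3(n/k)^4$, where $C_1$ is a suitable absolute constant. There is a randomized procedure that uses $O(Z_0\ell^7)$ products with $W$ and, with probability at least $1-n^{-8}$, finds a diagonal matrix $S$ such that

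*(a)* the diagonal entries of $S$ lie in $\{-1,0,1\}$, and at most $k$ of them are zero;

*(b)* $\|(\mathrm{Id}-SW)^{-1}\|\le3Z_0$.

*Proof.* Start with $S=0$, and replace zeros by signs in rounds until at most $k$ zeros remain. In a given round let $J=\{i:S_{ii}=0\}$, and put

$$u=n/|J|,\qquad G=W(\mathrm{Id}-SW)^{-1},\qquad B=G_{\cdot J},\qquad E=BG_{JJ}.$$

A single subscript on $B$ or $E$ selects columns. The matrix $G$ is symmetric, and $(\mathrm{Id}-SW)^{-1}=\mathrm{Id}+SG$.

The vector $y=Gr$ solves $y=W(Sy+r)$. If $r$ is supported in $J$, this gives $\|y\|^2\le\|y_{J^c}\|^2+\|r\|^2$. Hence

$$\|G_{JJ}\|\le1,\qquad\|E\|\le\|B\|,\qquad\|E\|_F\le\|B\|_F .$$

We maintain the following bounds, which hold initially:

$$\|B\|_F^2\le nu^3,\qquad\|B\|^2\le C_1\ell^3u^4,\qquad\|G\|\le C_1\ell^3u^4. \tag{3.6}$$

*(i) Effect of one round.* Suppose that we assign the diagonal sign matrix $\Sigma$ to a set $Q\subset J$. Put $J'=J\setminus Q$ and $X=(\Sigma-G_{QQ})^{-1}$. Solving $y=G(r+\Sigma y_Q)$ gives

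$$G'=G+B_QXB_Q^T,\qquad B'=B_{J'}+B_QXG_{QJ'}. \tag{3.7}$$

Expand $B'B'^T$, using $B_{J'}G_{J'Q}=E_Q-B_QG_{QQ}$ and $G_{QJ'}G_{J'Q}\preceq\mathrm{Id}-G_{QQ}^2$. This gives

$$B'B'^T\preceq BB^T+B_QXE_Q^T+E_QXB_Q^T+B_Q\big[X^2-(\mathrm{Id}+XG_{QQ})(\mathrm{Id}+G_{QQ}X)\big]B_Q^T .$$

The bracket vanishes, because $\mathrm{Id}+XG_{QQ}=X\Sigma$. Therefore

$$\|B'\|^2\le\|B\|^2+2\|X\|\|B_Q\|\|E_Q\|,\qquad\|B'\|_F^2\le\|B\|_F^2+2\|X\|\|B_Q\|_F\|E_Q\|_F. \tag{3.8}$$

*(ii) Estimates.* While $|J|>k$ and (3.6) holds, we have $\|G\|\le Z_0$. Chebyshev iteration on the normal equations of $\mathrm{Id}-SW$ then applies $G$ to a vector $r$, with error $n^{-20}\|r\|$, in $O(Z_0\ell)$ products with $W$.

Let $\delta=c_1/\ell$ and $\pi=\delta^2/50$, where $c_1$ is a small absolute constant. We compute two sets of estimates. They use $O(\ell^3)$ products with $G$ and are valid with probability at least $1-n^{-10}$.

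First, average $(Gg)_ig_j$ over $O(\ell/\delta^2)$ random sign vectors $g$ supported in $J$, and symmetrize. The rows of $G_{JJ}$ have norm at most $1$. By Hoeffding's inequality, the result $\tilde G$ satisfies $|\tilde G_{ij}-G_{ij}|\le\delta$ for all $i,j\in J$.

Second, average $(B^Tg)_i^2+(E^Tg)_i^2$ over $O(\ell)$ standard Gaussian vectors $g$. This gives estimates $\tilde\beta_i\in[\beta_i/2-1,\,2\beta_i+1]$ of $\beta_i=\|B_i\|^2+\|E_i\|^2$.

Call $i\in J$ *eligible* if $\tilde\beta_i\le201u^4$. Eligible indices have $\beta_i\le404u^4$, and the others have $\beta_i>100u^4$. Since $\sum_i\beta_i\le2|J|u^4$, at least $0.98|J|$ indices are eligible.

Call distinct $i,j\in J$ *neighbors* if $|\tilde G_{ij}|>2\delta$. In that case $|G_{ij}|>\delta$. Hence each index has at most $\delta^{-2}$ neighbors, and the corresponding entries of its row have absolute sum at most $\delta^{-1}$.

*(iii) Choice of $Q$.* Let $Q_0$ contain each index of $J$ independently with probability $\pi$. Let $Q$ consist of the eligible indices of $Q_0$ that have no neighbor in $Q_0$. For $i\in Q$, set $\Sigma_{ii}=-1$ if $\tilde G_{ii}\ge0$, and $\Sigma_{ii}=1$ otherwise. Each of the next three conclusions fails with probability $O(n^{-10})$.

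First, $\mathbb E|Q|\ge0.98^2\pi|J|$, and changing one membership in $Q_0$ changes $|Q|$ by at most $1+\delta^{-2}$. Since $|J|\ge\sqrt n$, the bounded differences inequality gives

$$|Q|\ge0.9\pi|J|. \tag{3.9}$$

Second, let $L$ be $G_{JJ}$ with its diagonal and its neighbor entries set to zero. Its entries are at most $3\delta$ in absolute value, its columns have norm at most $1$, and $\|L\|\le2+\delta^{-1}$. Apply (3.4) with $\nu=10\ell$, and then Markov's inequality. For small $c_1$ and large $n$, this gives $\|L_{Q_0Q_0}\|\le1/50$. The off-diagonal part of $G_{QQ}$ is $L_{QQ}$, and $|\Sigma_{ii}-G_{ii}|\ge1-\delta$. Hence $\|X\|\le1.05$.

Third, apply (3.5) to the outer products of the eligible columns indexed by $Q_0$, and also to the squared norms of these columns. This gives

$$\|B_Q\|^2,\|E_Q\|^2\le1.1\pi\|B\|^2+Cu^4\ell,\qquad\|B_Q\|_F^2,\|E_Q\|_F^2\le1.1\pi\|B\|_F^2+Cu^4\ell .$$

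*(iv) Induction.* Substituting in (3.7) and (3.8), we obtain

$$\begin{aligned}\|B'\|_F^2&\le(1+2.31\pi)\|B\|_F^2+Cu^4\ell,\\ \|B'\|^2&\le(1+2.31\pi)\|B\|^2+Cu^4\ell,\\ \|G'\|&\le\|G\|+1.2\pi\|B\|^2+Cu^4\ell,\end{aligned}$$

where $C$ does not depend on $C_1$.

Since $n/u=|J|\ge\sqrt n$, the first right-hand side is at most $(1+2.7\pi)nu^3$ for large $n$. Since $\pi\ell^2$ is a constant, the other two are at most $(1+3.6\pi)C_1\ell^3u^4$ if $C_1$ is large enough. By (3.9), $u$ grows by a factor of at least $1+0.9\pi$. Thus (3.6) is preserved.

The last round starts with $u<n/k$, so it ends with $\|G'\|\le2Z_0$. This gives *(b)*. By (3.9) there are $O(\ell/\pi)=O(\ell^3)$ rounds, which gives the stated cost and probability. The procedure is aborted if it exceeds this number of rounds. □

We combine the two lemmas with the partial updating of Karmarkar [Kar.84]. The old face supplies the products that are needed to construct the new one.

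**Algorithm RF:**

*Data:* $k=\lceil n^{8/9}\rceil$ and $Z=12Z_0$.

*Step 0:* Initialize the method of Lemma 3.1. Set $\bar D=D_1$ and $I=J=\emptyset$.

*Step 1:* Carry out $\lfloor\sqrt k\rfloor$ steps of that method, solving the systems by Lemma 3.4, and stop if it terminates. Whenever a new $D_t$ is formed, add to $J$ every index $i$ with $|\log((D_t)_{ii}/\bar D_{ii})|>1$.

*Step 2:* Form the next matrix $D=D_t$, enlarging $J$ as in Step 1. Let $\tilde W$ be the map $p\mapsto D^{1/2}x-D^{-1/2}s$ given by Lemma 3.4 with $\eta=n^{-2}$. Apply Lemma 3.5 to $W=(\tilde W+\tilde W^T)/(2+2\eta)$, obtaining $S$.

*Step 3:* Set $\bar D=D$, $I=\{i:S_{ii}=1\}$ and $J=\{i:S_{ii}=0\}$. Make the preparatory calls of Lemma 3.4 and go to Step 1. □

**Theorem 3.6.** There is a randomized method that uses $n^{17/18}\Lambda^{O(1)}$ face calls and, on every instance of **P**, returns an $\varepsilon$-solution with probability at least $1-1/n$.

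*Proof.* If $n$ is bounded or $\Lambda>n$, read $H$ with $n$ calls. Otherwise use Algorithm RF, and return $0$ if it breaks down.

Suppose that every application of Lemma 3.5 succeeds. We claim that $(I,J)$ is $Z$-stable for $\bar D$ whenever Step 1 begins. Initially $H\preceq D_1$, so $(\emptyset,\emptyset)$ is $\sqrt2$-stable.

If the claim holds at the start of a cycle, then Lemma 3.4 applies throughout Steps 1 and 2. By (3.2) and (3.3), $\|\tilde W-W_D\|\le\eta$. Hence $\|W\|<1$ and $\|W-W_D\|\le2\eta$.

To check the new pair, scale the variables so that $D=\mathrm{Id}$. Let $(x,s)\in\Gamma$ vanish on the new set $J$, and put $p=x+s$. By (3.2),

$$(\mathrm{Id}-SW_D)p=x+s-S(x-s)=2(s_I,x_A).$$

Since $6\eta Z_0\le1/2$ for large $n$, Lemma 3.5*(b)* gives $\|(\mathrm{Id}-SW_D)^{-1}\|\le6Z_0$. Therefore

$$\|x\|^2+\|s\|^2\le\|p\|^2\le Z^2\|(s_I,x_A)\|^2,$$

which proves the claim.

To solve $(H+D_t)x=r$, apply Lemma 3.4 with $p=D_t^{-1/2}r$. By (3.1), a tolerance $e^{-O(\Lambda)}$ in (3.3) gives the accuracy required by Lemma 3.1.

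It remains to count the calls. We have $Z=\tilde O(n^{4/9})$, so all the Newton steps together use $\tilde O(\sqrt n\,Z)=\tilde O(n^{17/18})$ calls.

Within one cycle, the vector $\sum_t|\log D_{t+1}-\log D_t|$ has norm at most $\sqrt k/2$, by (3.1). Hence at most $k/4$ indices are added to $J$, and the preparatory calls number $O(k)$. Step 2 uses $\tilde O(Z)$ products with $W$, each costing $\tilde O(Z)$ calls. A cycle therefore needs $\tilde O(k+Z^2)=\tilde O(n^{8/9})$ calls besides its Newton steps.

There are $O(\sqrt{n/k}\,\Lambda)=O(n^{1/18}\Lambda)$ cycles, which gives the stated total. A union bound over the cycles gives the probability. □

## 4. CONCLUSION

For polynomially conditioned quadratic programs with simple bounds, no deterministic rule for choosing faces improves by more than a constant factor, in the worst case, on reading the Hessian column by column. Any fixed number of diagonal weights leaves this conclusion unchanged, while logarithmically many weights recover the interior point bound. Random choices also break the linear barrier, even with unshifted face systems alone.

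These results count oracle calls. They do not apply to methods that exploit a known sparsity pattern or mesh hierarchy, and Algorithm RF is not proposed as a practical code. Two gaps remain. The exponents in Corollary 2.6*(b)* and Theorem 3.2 do not match at intermediate condition numbers. We also do not know whether randomized face methods can attain $\tilde O(\sqrt n)$ calls.

## REFERENCES

[BDH.25] E. Bach, Y. Disser, S. Huiberts and N. Mosis, *An unconditional lower bound for the active-set method in convex quadratic maximization*, preprint, 2025.

[Ber.82] D.P. Bertsekas, *Projected Newton methods for optimization problems with simple constraints*, SIAM J. Control Optim. 20 (1982), pp. 221-246.

[BHS.20] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, *The gradient complexity of linear regression*, Proc. COLT, 2020.

[CLM.15] M.B. Cohen, Y.T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, *Uniform sampling for matrix approximation*, Proc. ITCS, 2015; arXiv:1408.5099.

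[DEM.26] M. Dereziński, E.N. Epperly and R.A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[Fat.79] Y. Fathi, *Computational complexity of LCPs associated with positive definite symmetric matrices*, Math. Prog. 17 (1979), pp. 335-344.

[HIK.02] M. Hintermüller, K. Ito and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim. 13 (2002), pp. 865-888.

[Kar.84] N. Karmarkar, *A new polynomial-time algorithm for linear programming*, Combinatorica 4 (1984), pp. 373-395.

[KLP.16] R. Kyng, Y.T. Lee, R. Peng, S. Sachdeva and D.A. Spielman, *Sparsified Cholesky and multigrid solvers for connection Laplacians*, Proc. STOC, 2016.

[KoS.24] G. Kornowski and O. Shamir, *The oracle complexity of simplex-based matrix games*, arXiv:2412.06990, 2024.

[MoA.89] R.D.C. Monteiro and I. Adler, *Interior path following primal-dual algorithms. Part II: Convex quadratic programming*, Math. Prog. 44 (1989), pp. 43-66.

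[MOT.04] R.D.C. Monteiro, J.W. O'Neal and T. Tsuchiya, *Uniform boundedness of a preconditioned normal matrix used in interior-point methods*, SIAM J. Optim. 15 (2004), pp. 96-100.

[MoT.91] J.J. Moré and G. Toraldo, *On the solution of large quadratic programming problems with bound constraints*, SIAM J. Optim. 1 (1991), pp. 93-113.

[Nem.92] A.S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity 8 (1992), pp. 153-175.

[Nes.04] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[PaH.26] I.P.A. Papadopoulos and M. Hintermüller, *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622, 2026.

[ScP.95] A. Schwartz and E. Polak, *A family of projected descent methods for optimization problems with simple bounds*, Memorandum UCB/ERL M95/44, University of California, Berkeley, 1995.

[Tro.08] J.A. Tropp, *Norms of random submatrices and sparse approximation*, C. R. Math. Acad. Sci. Paris 346 (2008), pp. 1271-1274.

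[Tro.12] J.A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012), pp. 389-434.
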